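\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rk}{Remark}
\newcommand{\tr}[1]{\mathrm{Tr}\left(#1\right)}
\newcommand{\E}{\mathbb E}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Stability of diffusive quantum trajectories driven by the same noise:
a critical detection efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two solutions of a finite-dimensional diffusive Stochastic Master Equation (SME) are driven by the same Wiener processes, instead of the same measurement record. We ask whether some continuous distance between them is a supermartingale for all SMEs with detection efficiencies at most $\eta$. For a qubit we give such a distance explicitly when $\eta\leq 1/4$, and we show that there is none when $\eta>2/3$. In dimension three or more there is none for any $\eta>0$, even if other couplings of the two solutions are allowed. We also prove that a slowly driven qubit has a positive Lyapunov exponent under nearly perfect homodyne detection close to the uninformative quadrature. For pure states and perfect detection, the exponent is computed to leading order. The exact critical efficiency of the qubit is left open.
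\end{abstract}

\section{Introduction}

In Belavkin's theory of continuous measurement~\cite{Belavkin,BG}, the state $\rho_t$ of an $N$-level system under homodyne detection solves a Stochastic Master Equation (SME)
\begin{multline}\label{eq:sme}
d\rho_t=-i[H,\rho_t]\,dt+\sum_\nu\Big(V_\nu\rho_tV_\nu^\dag-\tfrac12(V_\nu^\dag V_\nu\rho_t+\rho_tV_\nu^\dag V_\nu)\Big)dt\\
+\sum_\nu\sqrt{\eta_\nu}\,\Big(V_\nu\rho_t+\rho_tV_\nu^\dag-\tr{(V_\nu+V_\nu^\dag)\rho_t}\rho_t\Big)dW_\nu(t).
\end{multline}
Here $H$ is Hermitian, the finitely many matrices $V_\nu$ are arbitrary, the $W_\nu$ are independent Wiener processes and the $\eta_\nu\in[0,1]$ are the detection efficiencies. This equation can be run from a wrong initial state in two ways. A \emph{filter} $\rho^e_t$ is given the measurement record of $\rho_t$. It solves~\eqref{eq:sme} with $dW_\nu$ replaced by
\begin{equation}\label{eq:shift}
dW_\nu(t)+\sqrt{\eta_\nu}\,\tr{(V_\nu+V_\nu^\dag)(\rho_t-\rho^e_t)}dt .
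\end{equation}
A \emph{simulation} $\rho'_t$ is given the random numbers of $\rho_t$. It solves~\eqref{eq:sme} with the same $W_\nu$.

Filters are always stable. Extending a discrete-time result of Rouchon~\cite{Rouchon}, Amini, Pellegrini and Rouchon~\cite{APR} proved that $1-F(\rho_t,\rho^e_t)$, where $F$ is the fidelity, is a supermartingale for all $N$, $H$, $V_\nu$ and $\eta_\nu$. Convergence of the filter is known under observability or purification assumptions~\cite{vH,ABP,BAGG}. The introduction of~\cite{APR} presents filtering as a Monte Carlo simulation in which the data take the place of the random numbers, and its conclusion asks which other ``metrics'' are supermartingales for all filters. In this paper we ask whether the simulation has any such metric. The generators of $(\rho_t,\rho^e_t)$ and $(\rho_t,\rho'_t)$ differ only by the drift due to~\eqref{eq:shift}, denoted by $\mathcal K$ in~\cite{APR}. Without this drift, the answer turns out to depend on the measurement imperfections and on the dimension.

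Let $\eta_c(N)$ be the supremum of the $\eta$ for which some continuous distance between $\rho_t$ and $\rho'_t$ is a supermartingale for all $N$-level SMEs~\eqref{eq:sme} with efficiencies at most $\eta$. Our main result, Theorem~\ref{thm:main}, is that
\[
\tfrac14\leq\eta_c(2)\leq\tfrac23,\qquad \eta_c(N)=0\quad\text{for }N\geq3 .
\]
For a qubit with efficiencies at most $1/4$, a supermartingale is given by
\begin{equation}\label{eq:D}
D_*(\rho,\rho')=\|\rho-\rho'\|_1^{1/2}\,\exp\left(\frac{\|[\rho,\rho']\|_1^2}{6\,\|\rho-\rho'\|_1^2}\right),\qquad D_*(\rho,\rho)=0,
\end{equation}
where $\|\cdot\|_1$ is the trace norm. The exponential factor lies between $1$ and $e^{1/6}$, so such a qubit is never chaotic. With good detectors it can be. Theorem~\ref{thm:chaos} treats the usual model of a Rabi-driven qubit under dispersive readout (see e.g.~\cite{Korotkov}),
\begin{equation}\label{eq:model}
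H=\tfrac\Omega2\,\sigma_1,\qquad V=\tfrac12(\epsilon-i)\,\sigma_3,
\end{equation}
where $\epsilon$ is the cotangent of the homodyne phase. For pure states, perfect detection and fixed $\Omega>0$, the Lyapunov exponent is
\[
\frac{\epsilon^2}{45}\Big(\frac1{\Omega^2}-14\Big)+\mathcal O(\epsilon^3).
\]
For $\Omega\leq1/10$ and small $\epsilon$, the exponent remains positive for all initial states and all efficiencies in $[1-\epsilon^2,1]$. The filter of the same system converges from any full-rank guess.

Lyapunov exponents of~\eqref{eq:sme} at fixed noise are a standard indicator of chaos in monitored systems. Positive values were found numerically for the Duffing oscillator by Bhattacharya, Habib and Jacobs~\cite{BHJ} and, far from the classical limit, by Habib, Jacobs and Shizume~\cite{HJS}. The effects of the homodyne phase and of inefficient detection on such oscillators were studied numerically in~\cite{EHC,RJE}. For qubits, Lewalle, Steinmetz and Jordan~\cite{LSJ} found chaos in a different object, the deterministic Hamiltonian system of optimal paths. We know of no earlier proof of a positive exponent for a qubit SME, and of no efficiency bound that excludes one.

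The proofs use test functions for the generator of the pair $(\rho_t,\rho'_t)$. For Theorem~\ref{thm:chaos} we use the expansion method of Arnold, Papanicolaou and Wihstutz~\cite{APW}; see~\cite{DK} for perturbations of random rotations in discrete time. The instability comes from a shear, as in~\cite{LY}, and the passage from a positive exponent to the repulsion of nearby solutions follows an idea of Baxendale and Stroock~\cite{BS}. The non-existence statements come from a minimum principle.

Section~\ref{sec:perfect} computes the two-point generator of a qubit and proves Theorem~\ref{thm:chaos}. Section~\ref{sec:imperfect} states and proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists two questions that remain.

\section{Perfect and nearly perfect measurements}\label{sec:perfect}

\subsection{Trajectories driven by the same noise}

Let $\Dc$ be the set of $N\times N$ density matrices. From each point of $\Dc$, Equation~\eqref{eq:sme} has a unique strong solution in $\Dc$, and pure states stay pure when all $\eta_\nu=1$~\cite{BG}. The coefficients are constant throughout the paper.

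Take $N=2$ and write $\rho=\frac12(I+r\cdot\sigma)$, where $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ are the Pauli matrices and $r$ is in the closed unit ball $\mathbb B$ of $\mathbb R^3$. Adding a multiple of $I$ to $V_\nu$ has the same effect as a change of $H$. We may therefore assume $H=\frac12\omega\cdot\sigma$ and $V_\nu=\frac12(a_\nu-ib_\nu)\cdot\sigma$, with $\omega,a_\nu,b_\nu\in\mathbb R^3$. Then~\eqref{eq:sme} reads
\begin{equation}\label{eq:bloch}
dr=\Big(\omega\times r+\sum_\nu(M_\nu r+b_\nu\times a_\nu)\Big)dt+\sum_\nu\sqrt{\eta_\nu}\,\Lambda_\nu(r)\,dW_\nu,
\end{equation}
where, omitting the index $\nu$,
\[
M=\tfrac12\big(aa^T+bb^T-(|a|^2+|b|^2)I\big),\qquad \Lambda(r)=a-(a\cdot r)r+b\times r .
\]
For two solutions $r,r'$ with the same noise, set $\xi=r-r'$ and $m=\frac12(r+r')$. The drift of $m$ is that of~\eqref{eq:bloch} evaluated at $m$, and the drift of $\xi$ is its linear part evaluated at $\xi$. We write $n_f$ for the coefficient of $\sqrt\eta\,dW$ in $df$, for a given channel. Then
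\begin{equation}\label{eq:noise}
n_\xi=-(a\cdot\xi)m-(a\cdot m)\xi+b\times\xi,\qquad n_m=\Lambda(m)-\tfrac14(a\cdot\xi)\xi .
\end{equation}
The equation for $\xi$ is linear with bounded coefficients, so $\xi_t$ never vanishes if $\xi_0\neq0$. Put
\[
\ell=|\xi|,\qquad e=\xi/\ell,\qquad s=e\cdot m,\qquad \tau=|e\times m|,\qquad w=1-\tau^2 .
\]
Thus $\tau\in[0,1]$ is the distance from the origin to the line through $r$ and $r'$. We have $\|\rho-\rho'\|_1=\ell$ and $\|[\rho,\rho']\|_1=|r\times r'|=\ell\tau$.

The \emph{tangent process} is the pair $(r_t,\xi_t)$ in which $\xi_t$ solves the linearization of~\eqref{eq:bloch} along $r_t$. It obeys the same equations as $(m,\xi)$, except that the term $-\frac14(a\cdot\xi)\xi$ is absent from~\eqref{eq:noise}. We use the same notation for it, with $m=r$, and we write $\Ac$ for either generator.

The Hamiltonian rotates $m$ and $\xi$ together, so it does not act on $\ell$ and $\tau$. The contributions of the channels to $\Ac$ add up. It is thus enough to treat one channel.

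\begin{lem}\label{lem:gen}
Consider one channel $(a,b,\eta)$ and a pair of distinct states. Use a positively oriented orthonormal basis in which $e=(1,0,0)$ and $m=(s,\tau,0)$, and set
\[
\alpha=\tau a_1,\qquad\beta=b_3-\tau a_1,\qquad\zeta=a_3+\tau b_1,\qquad g=-2sa_1-\tau a_2 .
\]
At this pair we have $n_{\log\ell}=g$, $n_{\tau^2}=2\tau wa_2$ and
\begin{align}
2\Ac\log\ell&=-(a_2^2+a_3^2+b_2^2+b_3^2)+\eta\,(\beta^2+b_2^2-g^2),\label{eq:Al}\\
\Ac\tau^2&=w(a_3^2+b_3^2)-\beta^2-\zeta^2
+\eta\Big(\tau^2\beta^2+\zeta^2+w^2a_2^2-2\alpha\beta\big(w+s^2-\tfrac{\ell^2}4\big)\Big).\label{eq:At}
\end{align}
The same formulas hold for the tangent process, with the term $\ell^2/4$ deleted.
\end{lem}

\begin{proof}
The drift of $\xi$ is $\ell Me$, and $n_\xi=\ell\,(g,\beta,-b_2)$ by~\eqref{eq:noise}. It\^o's formula gives $n_{\log\ell}=g$, Equation~\eqref{eq:Al}, and
\[
n_e=(0,\beta,-b_2),\qquad \Ac e_1=-\tfrac\eta2(\beta^2+b_2^2),\qquad \Ac e_2=M_{21}-\eta g\beta .
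\]
For the midpoint, $\Ac m_2=M_{21}s+M_{22}\tau+a_1b_3-a_3b_1$ and
\[
n_m=\Big(a_1\big(w-s^2-\tfrac{\ell^2}4\big)-s\tau a_2-\tau\beta,\ \ wa_2+s\beta,\ \ \zeta-sb_2\Big).
\]
The vector $v=e\times m$ equals $(0,0,\tau)$ at the pair considered, and
\[
n_v=n_e\times m+e\times n_m=(\tau b_2,\,-\zeta,\,wa_2).
\]
This gives $n_{\tau^2}=2v\cdot n_v=2\tau wa_2$. From $v_3=e_1m_2-e_2m_1$ we obtain
\begin{align*}
\Ac v_3&=\tau\Ac e_1+\Ac m_2-s\Ac e_2-\eta\beta\, n_{m_1}\\
&=M_{22}\tau+a_1b_3-a_3b_1+\eta\Big(\tfrac\tau2(\beta^2-b_2^2)-a_1\beta\big(w+s^2-\tfrac{\ell^2}4\big)\Big).
\end{align*}
Finally $\Ac\tau^2=2\tau\Ac v_3+\eta|n_v|^2$ and $2M_{22}=-(a_1^2+a_3^2+b_1^2+b_3^2)$, which yields~\eqref{eq:At}.
\end{proof}

\subsection{Expansion of the generator for a driven qubit}

For the rest of this section we study the model~\eqref{eq:model}, and components refer to the fixed basis of $\mathbb R^3$. With $k=(0,0,1)$, we have $\omega=(\Omega,0,0)$, $a=\epsilon k$ and $b=k$. When $\epsilon=0$ and $\eta=1$, the flow consists of rotations. We expand around this case. Set $R=|r|^2$.

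\begin{pr}\label{pr:exp}
Let $\Omega>0$, $\theta,\mu\in[0,1]$, $0<\epsilon\leq1$ and $\eta=1-\theta\epsilon^2$. There are polynomials $\chi_1,\chi_2$ in $(r,e)$, independent of $\epsilon$, such that, for the tangent process, the function
\[
U=\log\ell+\mu R+\epsilon\chi_1+\epsilon^2\chi_2
\]
satisfies $|\Ac U-\epsilon^2G|\leq C\epsilon^3$. Here $C$ depends only on $\Omega$, and
\begin{equation}\label{eq:G}
G=\frac{1+\Omega^{-2}}{45}\,R-\frac{1+2s^2+\theta}3+\mu\Big((1-R)\big(1-\tfrac R3\big)-\tfrac23\theta R\Big).
\end{equation}
\end{pr}

\begin{proof}
Consider the vector fields
\[
X=(1,0,0)\times r,\quad Z=k\times r,\quad B=k-r_3r,\quad T=r_3Z,\quad S=r_3B,\quad L=-\tfrac12(r-r_3k).
\]
The It\^o drift in~\eqref{eq:bloch} is $\Omega X+(1+\epsilon^2)L$. Moreover $\Lambda=Z+\epsilon B$ and
$\frac12(\Lambda\cdot\nabla)\Lambda=L-\epsilon T+\epsilon^2(L-S)$.
We let a vector field $Y$ act on functions of $(r,\xi)$ through its lift $(Y,(\xi\cdot\nabla)Y)$. The Stratonovich form of the tangent process gives
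\[
\Ac=\Omega X+\tfrac\eta2(Z+\epsilon B)^2+\eta(\epsilon T+\epsilon^2S)+(1-\eta)(1+\epsilon^2)L .
\]
The fields $B$ and $T$ are invariant under rotations about $k$, so they commute with $Z$. Hence $\Ac=\Ac_0+\epsilon\Ac_1+\epsilon^2\Ac_2+\cdots$ is a polynomial in $\epsilon$, with
\[
\Ac_0=\Omega X+\tfrac12Z^2,\qquad\Ac_1=ZB+T,\qquad\Ac_2=\tfrac12B^2+S+\theta\big(L-\tfrac12Z^2\big).
\]
Each lifted field maps $\log\ell$, and every polynomial in $(r,e)$, to a polynomial in $(r,e)$.

\medskip
\emph{The unperturbed operator.} For a polynomial $\phi$ on $\mathbb B\times\mathbb S^2$, let $\av\phi$ be the Haar average of $\phi(Or,Oe)$ over $O\in SO(3)$. Note that $\av{Z\phi}=0$. The polynomials of degree at most a given integer form a finite-dimensional space, on which $X$ and $Z$ are antisymmetric for the $L^2$ product. If $\Ac_0\phi=0$, then $\|Z\phi\|^2=-2(\phi,\Ac_0\phi)=0$, and so $X\phi=0$ as well. Since $X$ and $Z$ generate all rotations, $\phi$ is rotation invariant. The same argument applies to the adjoint of $\Ac_0$. Therefore, for every polynomial $\phi$, the equation
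\begin{equation}\label{eq:poisson}
\Ac_0\chi=\av\phi-\phi
\end{equation}
has a polynomial solution $\chi$, which can be chosen linearly in $\phi$.

\medskip
\emph{First order.} The function $u=\log\ell+\mu R$ is rotation invariant, so $\Ac_0u=0$ and $\Ac_1u=BZu+Tu=Tu$. At time $t$, the flow of $T$ rotates $r$ about $k$ by the angle $tr_3$. It preserves $R$, and its derivative sends $\xi$ to a rotation of $\xi+t\xi_3\,k\times r$. With $f=r\times e$, it follows that
\begin{equation}\label{eq:Tu}
Tu=e_3f_3,\qquad T^2u=e_3^2(R-r_3^2)-2e_3^2f_3^2 .
\end{equation}
Set $F_0=e_3f_3$, $F_1=\frac12(e_2f_3+e_3f_2)$ and $F_2=e_1f_1-e_2f_2$. The fields $X$ and $Z$ rotate $e$ and $f$ together, and $e\cdot f=0$. This gives
\[
\Ac_0F_0=2\Omega F_1,\qquad\Ac_0F_1=-\tfrac\Omega2(3F_0+F_2)-\tfrac12F_1,\qquad\Ac_0F_2=2\Omega F_1-2F_2 .
\]
Hence $\Ac_0\chi_1=-F_0=-\Ac_1u$ for
\[
\chi_1=\frac{1+\Omega^{-2}}6\,F_0+\frac2{3\Omega}\,F_1-\frac16\,F_2 .
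\]

\emph{Second order.} Let $\chi_2$ solve~\eqref{eq:poisson} with $\phi=\Ac_1\chi_1+\Ac_2u$. Then $\Ac U=\epsilon^2\av\phi+\mathcal O(\epsilon^3)$, uniformly on $\mathbb B\times\mathbb S^2$ and in $\theta,\mu$. It remains to show that $\av\phi=G$.

We have $\av{\Ac_1\chi_1}=\av{T\chi_1}$. This does not change when $\chi_1$ is averaged over the rotations about $k$, an operation which removes $F_1$ and $F_2$. For two vectors $y,z$ rotated together, $\av{y_3^2}=|y|^2/3$ and $\av{y_3^2z_3^2}=(|y|^2|z|^2+2(y\cdot z)^2)/15$. Since $|f|^2=R-s^2$, Equation~\eqref{eq:Tu} gives
\[
\av{TF_0}=\av{T^2u}=\frac R3-\frac{R+2s^2}{15}-\frac{2(R-s^2)}{15}=\frac{2R}{15},
\qquad\av{\Ac_1\chi_1}=\frac{1+\Omega^{-2}}{45}\,R .
\]
Next, $\frac12B^2+S$ is the generator for the channel $a=k$, $b=0$, $\eta=1$. Averaging~\eqref{eq:Al} over the direction of $a$, we get
\[
\av{(\tfrac12B^2+S)\log\ell}=\tfrac12\big(-\tfrac23+\tfrac13\tau^2-\tfrac13(4s^2+\tau^2)\big)=-\tfrac13(1+2s^2).
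\]
The other terms of $\Ac_2u$ come from
\[
(\tfrac12B^2+S)R=2r\cdot L+|B|^2=(1-R)(1-r_3^2),\qquad L\log\ell=-\tfrac12(1-e_3^2),\qquad LR=r_3^2-R .
\]
Their averages are $(1-R)(1-R/3)$, $-1/3$ and $-2R/3$. Summing, we find~\eqref{eq:G}.
\end{proof}

\subsection{Instability of the trajectories}

\begin{thm}\label{thm:chaos}
Consider the qubit~\eqref{eq:model} with $\Omega>0$, $0<\epsilon\leq1$ and efficiency $\eta$.
\begin{itemize}
\item[(a)] Let $\eta=1$, and start the tangent process from $|r_0|=1$ and $\xi_0\neq0$ orthogonal to $r_0$. Then almost surely
\[
\limsup_{t\to\infty}\Big|\frac1t\log|\xi_t|-\frac{\epsilon^2}{45}\Big(\frac1{\Omega^2}-14\Big)\Big|\leq C\epsilon^3,
\]
where $C$ depends only on $\Omega$.
\item[(b)] Let $\Omega\leq1/10$. There is $\epsilon_0(\Omega)>0$ such that the following holds for $\epsilon\leq\epsilon_0$ and $1-\epsilon^2\leq\eta\leq1$. For all $r_0\in\mathbb B$ and $\xi_0\neq0$, the tangent process satisfies $\liminf_{t\to\infty} t^{-1}\log|\xi_t|\geq\epsilon^2/6$ almost surely. Moreover, there are $p,c,K>0$ such that two solutions with the same noise and $\rho_0\neq\rho_0'$ always satisfy
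\begin{equation}\label{eq:repel}
\E\,\|\rho_t-\rho'_t\|_1^{-p}\leq K\big(1+e^{-ct}\|\rho_0-\rho'_0\|_1^{-p}\big),\qquad t\geq0 .
\end{equation}
\end{itemize}
\end{thm}

By~\eqref{eq:repel}, an initial error $\delta$ grows, with probability at least $1/2$, to a size independent of $\delta$ within a time of order $\log(1/\delta)$.

\begin{proof}
The functions $U-\log\ell$ and $n_U$ are bounded. By It\^o's formula and the law of large numbers for martingales,
\[
\frac1t\log|\xi_t|-\frac1t\int_0^t\Ac U(r_{t'},\xi_{t'})\,dt'\longrightarrow0\qquad\text{almost surely.}
\]
In case (a) the flow preserves the unit sphere, so $R=1$ and $s=0$ at all times. Proposition~\ref{pr:exp} with $\theta=\mu=0$ gives $G=(\Omega^{-2}-14)/45$, as required.

In case (b) take $\mu=1$. Since $\theta\leq1$, $s^2\leq R$ and $\Omega^{-2}\geq100$,
\[
G\geq\tfrac13-\tfrac{19}{45}R+\tfrac13R^2\geq\tfrac{539}{2700}>\tfrac16 .
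\]
Thus $\Ac U\geq\epsilon^2/6$ for small $\epsilon$, which proves the first claim.

Now evaluate $U$ at the pair $(m,\xi)$ formed from two solutions. In the variables $(m,e,\log\ell)$ all coefficients are bounded, and the only change in the equations is the term $-\frac14\ell^2(a\cdot e)e$ of $n_m$. Hence $\Ac U\geq\epsilon^2/6-C_1\ell^2$ and $n_U^2\leq 2C_1$ for some constant $C_1$. Choose $p\in(0,1]$ with $C_1p\leq\epsilon^2/12$. The function $\Phi=\exp(-pU)$ is comparable to $\ell^{-p}$, so $\ell^2\Phi$ is bounded and
\[
\Ac\Phi=p\,\Phi\big(-\Ac U+\tfrac12p\,\eta\,n_U^2\big)\leq-\frac{p\epsilon^2}{12}\,\Phi+C_2 .
\]
Equation~\eqref{eq:repel} follows from It\^o's formula applied to $e^{p\epsilon^2t/12}\Phi$, with localization and Fatou's lemma.
\end{proof}

\begin{rk}
The filter of this model converges. Van Handel~\cite{vH} proved that, for one homodyne channel with $\eta>0$ and for $\rho^e_0$ of full rank, $\E\|\rho_t-\rho^e_t\|_1\to0$ under the following condition: no proper space of matrices contains $I$ and is invariant under both the adjoint Lindblad generator and the map $A\mapsto V^\dag A+AV$. For~\eqref{eq:model}, the second map sends $I$ to $\epsilon\sigma_3$, the first sends $\sigma_3$ to $\Omega\sigma_2$, and the second sends $\sigma_2$ to $\sigma_1$. So the condition holds.
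\end{rk}

\section{Imperfect measurements}\label{sec:imperfect}

\subsection{The critical efficiency}

We call \emph{distance} any continuous function $D:\Dc^2\to[0,\infty)$ that vanishes exactly on the diagonal. As for $1-F$, the triangle inequality is not required. A distance is \emph{$\eta$-universal} if $D(\rho_t,\rho'_t)$ is a supermartingale for every SME~\eqref{eq:sme} with all $\eta_\nu\leq\eta$ and every pair of solutions driven by the same noise. The trace distance is $0$-universal, and the condition becomes stronger as $\eta$ increases. We set
\[
\eta_c(N)=\sup\{\eta\in[0,1]\ :\ \text{there is an $\eta$-universal distance in dimension }N\}.
\]
For a qubit, let $\gamma\geq0$ be the smallest eigenvalue of $-\sum_\nu M_\nu$. It is positive unless all the vectors $a_\nu,b_\nu$ lie on one line through the origin.

\begin{thm}\label{thm:main}
We have $1/4\leq\eta_c(2)\leq2/3$, and $\eta_c(N)=0$ for $N\geq3$. More precisely:
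\begin{itemize}
\item[(a)] Let $N=2$ and $\eta_\nu\leq\eta\leq1/4$ for all $\nu$. For two solutions with the same noise and $D_*$ defined by~\eqref{eq:D}, the process
\[
e^{(1-4\eta)\gamma t/6}\,D_*(\rho_t,\rho'_t)
\]
is a supermartingale. For $\rho_0\neq\rho_0'$ and $\lambda>0$,
\begin{equation}\label{eq:doob}
\mathbb P\Big(\sup_{t\geq0}\|\rho_t-\rho'_t\|_1\geq\lambda\|\rho_0-\rho'_0\|_1\Big)\leq e^{1/6}\lambda^{-1/2}.
\end{equation}
The tangent process is almost surely bounded, so no Lyapunov exponent is positive.
\item[(b)] Let $N=2$ and $\eta>2/3$. Then no distance is $\eta$-universal.
\item[(c)] Let $N\geq3$ and $\eta>0$. For every distance $D$, there are an SME with efficiencies at most $\eta$, two states $\rho_0,\rho'_0$ and a time $t$ such that $\E D(\rho_t,\rho'_t)>D(\rho_0,\rho'_0)$ for \emph{every} coupling of the laws of the two solutions at time $t$.
\end{itemize}
\end{thm}

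\begin{rk}
Part (a) also yields a $\frac14$-universal distance that is a true metric. Let $\widetilde D(\rho,\rho')$ be the infimum of $\sum_jD_*(\rho^{j},\rho^{j+1})$ over finite chains from $\rho$ to $\rho'$. Since $\ell^{1/2}$ is a metric, $\ell^{1/2}\leq\widetilde D\leq e^{1/6}\ell^{1/2}$. Driving a whole chain by the same noise gives $\E\widetilde D(\rho_t,\rho'_t)\leq\widetilde D(\rho_0,\rho'_0)$, and the Markov property turns this into the supermartingale inequality.
\end{rk}

\begin{rk}
In (b) and (c) the SME depends on $D$. These parts exclude a common Lyapunov function, and unlike Theorem~\ref{thm:chaos} they do not assert that a given SME has a positive exponent. In the language of Ollivier~\cite{Ollivier}, (c) implies that no continuous metric gives non-negative coarse Ricci curvature to all these Markov processes. This is consistent with~\cite{APR}, because a filter does not in general have the law of the trajectory started from $\rho^e_0$.
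\end{rk}

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Proof when $N=2$ and $\eta\leq1/4$}

We may assume $\rho_0\neq\rho_0'$. We have $D_*=\exp(u/2)$ with $u=\log\ell+\tau^2/3$. In the notation of Lemma~\ref{lem:gen}, a channel of efficiency $\eta_\nu$ contributes $-\frac14Q(\eta_\nu)D_*$ to $\Ac D_*$, where
\[
Q(\eta_\nu)=-2\Ac\log\ell-\tfrac23\Ac\tau^2-\tfrac{\eta_\nu}2\big(g+\tfrac23\tau wa_2\big)^2 .
\]
This is an affine function of $\eta_\nu$, so we examine its values at $0$ and $1/4$. By~\eqref{eq:Al} and~\eqref{eq:At},
\begin{equation}\label{eq:Q0}
\begin{aligned}
Q(0)&=a_2^2+b_2^2+(1-\tfrac23w)(a_3^2+b_3^2)+\tfrac23(\beta^2+\zeta^2)\\
&\geq\tfrac13(a_2^2+a_3^2+b_2^2+b_3^2)=-\tfrac23\,e\cdot Me .
\end{aligned}
\end{equation}
Using $b_3=\alpha+\beta$, we also find
$Q(\frac14)=(1-\frac23w)a_3^2+\frac34b_2^2+\frac12\zeta^2+Q_1+Q_2$, with
\begin{align*}
Q_1&=(1-\tfrac16w^2)a_2^2+\tfrac14g^2-\tfrac18\big(g+\tfrac23\tau wa_2\big)^2,\\
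Q_2&=\tfrac13(1+2\tau^2)\alpha^2+\tfrac13\big(3+3\tau^2+s^2-\tfrac{\ell^2}4\big)\alpha\beta+\tfrac14(3+2\tau^2)\beta^2 .
\end{align*}
The inequalities $(g+y)^2\leq\frac54g^2+5y^2$ and $\tau^2w^2\leq\frac14$ give
\[
Q_1\geq\big(\tfrac56-\tfrac5{72}\big)a_2^2+\tfrac3{32}g^2\geq\tfrac34a_2^2+\tfrac3{32}g^2 .
\]
Hence, by the Cauchy--Schwarz inequality,
\[
4s^2\alpha^2\leq4s^2a_1^2=(g+\tau a_2)^2\leq\big(\tfrac{32}3+\tfrac43\big)Q_1=12\,Q_1 .
\]
Thus $Q_1+Q_2\geq Q_2+\frac13s^2\alpha^2$. The right-hand side is a non-negative quadratic form in $(\alpha,\beta)$. Indeed $0\leq\ell^2/4\leq1$, and
\[
3(1+2\tau^2+s^2)(3+2\tau^2)-(3+3\tau^2+s^2)^2=6\tau^2+3\tau^4+s^2(3-s^2)\geq0 .
\]
This proves $Q(\frac14)\geq0$, and so
\[
Q(\eta_\nu)=(1-4\eta_\nu)Q(0)+4\eta_\nu Q(\tfrac14)\geq(1-4\eta)Q(0).
\]
Summing over the channels and using~\eqref{eq:Q0}, we get $\Ac D_*\leq-\frac16(1-4\eta)\gamma D_*$. The process in (a) is a non-negative local supermartingale, hence a supermartingale. Since $\ell^{1/2}\leq D_*\leq e^{1/6}\ell^{1/2}$, the maximal inequality gives~\eqref{eq:doob}. The computation is unchanged when the term $\ell^2/4$ is deleted. So $|\xi_t|^{1/2}\exp(\tau_t^2/6)$ is a non-negative supermartingale for the tangent process too, and $\xi_t$ is almost surely bounded.\qed

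\subsubsection{Proof when $N=2$ and $\eta>2/3$}

Fix $\ell_0>0$ with $\ell_0^2<3\eta-2$, and now set $u=\log\ell+\tau^2$. We first show that at every pair with $0<\ell\leq\ell_0$, some channel of efficiency $\eta$ gives $\Ac u>0$. We use the basis of Lemma~\ref{lem:gen} and distinguish three cases.
\begin{itemize}
\item If $\tau=0$, take $a=(0,0,1)$ and $b=0$. Then $2\Ac u=2\eta-1>0$.
\item If $0<\tau^2<1/2$, take $a=(0,0,1)$ and $b=(-1/\tau,0,0)$. Then $\zeta=0$ and $2\Ac u=2w-1>0$.
\item If $\tau^2\geq1/2$, take $a=(1,-s\tau,0)$ and $b=0$. Then $\alpha=-\beta=\tau$ and $g=-s(1+w)$, so that
\[
2\Ac u=\tau^2\big(3\eta-2-\eta\ell^2+2\eta w-s^2\big)+\eta s^2(1-2w)(3+w^2).
\]
This is positive, because $\eta\ell^2<3\eta-2$, $s^2\leq w\leq2\eta w$ and $w\leq1/2$.
\end{itemize}

Suppose that $D$ is $\eta$-universal. For $\kappa>0$, consider $\Psi=D-\kappa u$ on the set of pairs with $0<\ell\leq\ell_0$. It tends to $+\infty$ as $\ell\to0$, so it attains its minimum. The function $D$ has a positive minimum on $\{\ell=\ell_0\}$, where $u$ is bounded, and it takes smaller values near the diagonal. Hence, for small $\kappa$, the minimum of $\Psi$ is attained at a pair $(\rho_0,\rho_0')$ with $0<\ell<\ell_0$.

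Start from this pair, with $H=0$ and the channel chosen above. By continuity, $\Ac u>0$ on a compact neighbourhood of $(\rho_0,\rho_0')$ in $\Dc^2$, contained in $\{0<\ell<\ell_0\}$. Let $t_*$ be the minimum of $1$ and the exit time from this neighbourhood, so that $t_*>0$ almost surely. Optional stopping gives $\E D(\rho_{t_*},\rho'_{t_*})\leq D(\rho_0,\rho_0')$, and Dynkin's formula gives $\E u(\rho_{t_*},\rho'_{t_*})>u(\rho_0,\rho_0')$. Thus $\E\Psi(\rho_{t_*},\rho'_{t_*})<\min\Psi$, a contradiction.\qed

\subsubsection{Proof when $N\geq3$}

The idea is that a small population in a third level biases the measurement of the first two. The bias is of first order in a parameter $\theta$ of the detector, while the variance that this population acquires is of second order.

Suppose that (c) fails for $D$. Then for every SME with efficiencies at most $\eta$, all initial states and every $t$, some coupling satisfies
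\begin{equation}\label{eq:hyp}
\E D(\rho_t,\rho'_t)\leq D(\rho_0,\rho'_0).
\end{equation}
For $q,q',\delta\in[0,1]$, put
\[
\varrho(q,\delta)=\mathrm{diag}\big((1-\delta)q,\,(1-\delta)(1-q),\,\delta,\,0,\dots,0\big),\qquad
\Delta(q,q',\delta)=D\big(\varrho(q,\delta),\varrho(q',0)\big).
\]
We use two SMEs, both with $H=0$. The first has $V_1=|1\rangle\langle2|$, $V_2=|2\rangle\langle1|$ and zero efficiencies. It is deterministic, it fixes $\delta$, and it drives $q$ and $q'$ to $1/2$. Letting $t\to\infty$ in~\eqref{eq:hyp}, we get
\begin{equation}\label{eq:reset}
\Delta(\tfrac12,\tfrac12,\delta)\leq\Delta(q,q',\delta).
\end{equation}
The second has one channel $V=\frac1{2\sqrt\eta}\,\mathrm{diag}(1,0,h,0,\dots,0)$ of efficiency $\eta$, where $h$ is real. By It\^o's formula, its solution from $\varrho(q,\delta)$ is $\varrho(q_t,\delta_t)$, where
\begin{equation}\label{eq:qd}
dq_t=q_t(1-q_t)\big(dW+\delta_t(h-q_t)\,dt\big),\qquad d\delta_t=\delta_t(1-\delta_t)(h-q_t)\,dW .
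\end{equation}
If $\delta<1$ then $\delta_t<1$, so $(q_t,\delta_t)$ is a function of the state. In particular the solution from $\varrho(q',0)$ is $\varrho(q'_t,0)$, where $q'_t$ is a martingale, non-constant if $0<q'<1$.

\medskip
Let $c=\min_\delta\Delta(1,0,\delta)>0$. Since $\Delta(\frac12,\frac12,0)=0$, we can choose $\delta_*\in(0,\frac12)$ with $\Delta(\frac12,\frac12,\delta_*)<c/2$. Set $K=c/\delta_*^2$ and $\psi(y)=\frac c4(e^y-1)$, and consider on $[0,1]^3$ the continuous function
\[
\Psi(q,q',\delta)=\Delta(q,q',\delta)-\psi(q-q')+K(\delta-\delta_*)^2 .
\]
Its minimum is less than $c/2$. As $\psi\leq c/2$ on $[-1,1]$, we have $\Psi\geq c/2$ if $\delta\in\{0,1\}$ or if $(q,q')=(1,0)$. Let $(q,q',\delta)$ be a minimizer. If $q\leq q'$, then $(\frac12,\frac12,\delta)$ is a minimizer too, by~\eqref{eq:reset}. We may therefore assume that $0<\delta<1$ and that
\[
\text{either}\quad0<q<1,\qquad\text{or}\quad q=1\ \text{ and }\ 0<q'<1 .
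\]
Run the second SME from this point, with $h=q+\theta$. For each $t$, use a coupling that satisfies~\eqref{eq:hyp}. The mean of $\Delta$ has not increased at time $t$, and the mean of $\Psi$ cannot have decreased. Since $\delta_t$ is a martingale, this gives
\begin{equation}\label{eq:key}
\E\psi(q_t-q'_t)-\psi(q-q')\leq K\,\mathrm{Var}(\delta_t)=K\delta^2(1-\delta)^2\theta^2\,t+o(t)\qquad(t\to0).
\end{equation}
Assume $0<q<1$. By convexity and~\eqref{eq:qd}, for any coupling the left-hand side is at least
\[
\psi'(q-q')\,(\E q_t-q)=\psi'(q-q')\,q(1-q)\,\delta\,\theta\,t+o(t).
\]
Dividing by $t$ and letting $t\to0$, we obtain a contradiction when $\theta>0$ is small enough.

Assume finally $q=1$ and $0<q'<1$, and take $\theta=0$. Then $q_t=1$ and $\delta_t=\delta$ for all $t$, so $\mathrm{Var}(\delta_t)=0$. But $\psi$ is strictly convex and $q'_t$ is a non-constant martingale, so the left-hand side of~\eqref{eq:key} is positive. This contradiction completes the proof.\qed

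\section{Conclusion}\label{sec:conclusion}

For filters, one distance is a supermartingale in every dimension and at every efficiency~\cite{APR}. For diffusive trajectories driven by the same noise, Theorem~\ref{thm:main} shows that such a distance exists at a positive efficiency only for a qubit, and only if its detectors are lossy enough. Together with Theorem~\ref{thm:chaos}, it gives systems~\eqref{eq:model} that are chaotic at efficiencies close to $1$ and stable at efficiencies up to $1/4$, with the same Hamiltonian and the same measurement operator.

We have not determined $\eta_c(2)$. Both of our bounds use functions of $\ell$ and $\tau$ alone. What value is obtained when the third rotation invariant $s$ is also used? Nor have we treated the counting detectors of~\cite{APR}, with their dark counts and detection errors. Is there an analogue of $D_*$ for two qubit trajectories driven by the same Poisson random measure?

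\end{document}
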